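# Polynomial-Time Query-Driven Recovery of Anomalous Subgraphs with Near-Minimal Model Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing the shape of an anomalous subgraph should make it easier to recover. Suppose that an $s$-vertex query graph has $|\mathcal M|$ copies in an $n$-vertex network. Then $O(s+\log|\mathcal M|)$ random measurements suffice, but the known algorithms with this guarantee project onto the set of copies, which is NP-hard even for paths. We give an algorithm that needs no such projection. For every network and every query of bounded treewidth, it runs in polynomial time and converges geometrically for nonlinear cost functions. Its curvature hypothesis and its error term involve only $2^{O(\log|\mathcal M|+s\log s)}$ supports, whereas the convergence theorem for Graph-TPP involves all sets of $2s$ vertices. The term $\log|\mathcal M|$ is necessary on every instance. If local pseudorandom generators with polynomial stretch exist, then no polynomial-time algorithm can replace $s\log s$ by $o(s\log s)$, even for trees of depth three.

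## 1 Introduction

Anomalies in networks often have a recognizable shape. A contaminant travels along a path of pipes, and a coordinated attack forms a star or a tree of stars. Wu *et al.* [2017] describe such a shape by a *query graph* $\mathbb Q$ with $s$ vertices and study the problem

$$\min_{\mathbf x\in\mathbb R^n}\varphi(\mathbf x)\qquad s.t.\quad supp(\mathbf x)\subseteq S\ \text{ for some }S\in\mathcal M. \tag{1}$$

Here $\varphi$ is a differentiable cost built from the vertex attributes, and $\mathcal M$ consists of the vertex sets of the copies of $\mathbb Q$ in a network $\mathbb G$.

Their main theorem states that the algorithm Graph-TPP converges geometrically up to a gradient error term. It has two limitations. First, it presupposes an exact projection onto $\mathcal M$ in every iteration. Second, its curvature hypothesis and its error term range over *all* sets of $2s$ vertices, so the guarantee does not improve when copies of the query are rare.

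Call the logarithm of the number of supports in such a guarantee its *entropy*. In Gaussian models, the entropy governs both the sample size and the squared error. We ask how small it can be for a polynomial-time algorithm.

**Related work.** Earlier methods are of two kinds. 1) **Exact projection.** Model-based pursuit reaches entropy $O(s+\log|\mathcal M|)$ given an exact projection [Baraniuk *et al.*, 2010; Blumensath, 2011; Bahmani *et al.*, 2016]. For a tree query, color coding computes this projection in time $2^{O(s)}n^{O(1)}$ [Alon *et al.*, 1995], a bound that is polynomial only for $s=O(\log n)$. Further methods for specific shapes appear in [Wu *et al.*, 2019; Zhang *et al.*, 2021]. 2) **Tractable larger models.** Ignoring the graph gives entropy $O(s\log(en/s))$ [Jain *et al.*, 2014; Yuan *et al.*, 2014]. Keeping only connectivity gives $O(\log n+s\log\Delta)$ in networks of maximum degree $\Delta\ge2$, by approximate projections [Hegde *et al.*, 2015a; 2015b; Chen and Zhou, 2016]. Huang *et al.* [2011] obtain guarantees in terms of the code length of a support, once a tractable block code has been supplied.

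To our knowledge, no polynomial-time guarantee in terms of the actual number of copies was known for arbitrary networks, even for path queries. Our contributions are as follows.

- **A small tractable model for every network.** For a query of treewidth $t$, we construct a model $\mathcal F\supseteq\mathcal M$ of entropy
$$O\big(\min\{\log|\mathcal M|+s\log s,\ \ \log\hom(\mathbb Q,\mathbb G)+s\}\big),$$
with a relaxed projection computable in time $n^{O(t)}$. The construction neither finds nor counts the copies.
- **A stronger convergence theorem.** Curvature is needed only on unions of two members of $\mathcal F$, and the gradient error is measured only on $\mathcal F$. The contraction factor and the error constant are also smaller than those of Graph-TPP.
- **Matching lower bounds.** The term $\log|\mathcal M|$ is always needed. Under a standard cryptographic assumption, the term $s\log s$ is needed in polynomial time.

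For example, take a tree query with $s\approx\log^2n$ and at most $s^{O(s)}$ copies. Exact projection by color coding has running time $n^{O(\log n)}$. Unstructured sparsity has entropy $\Theta(s\log n)$, and so does connected sparsity once a single vertex has degree $n^{\Omega(1)}$. Our algorithm runs in polynomial time with entropy $O(s\log\log n)$.

## 2 Problem Formulation

Logarithms are binary, except for $\ln$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf x_S$ for the restriction of $\mathbf x$ to $S$. For a weight vector $\mathbf z$, let $\mathbf z(S)=\sum_{v\in S}z_v$.

**Attributed Graph.** The network $\mathbb G$ is a simple graph on $[n]$. Its attributes enter through $\varphi$, whose gradient we can evaluate.

**Query Graph.** The query $\mathbb Q$ is a graph on $[s]$, where $2\le s\le n$. Its treewidth is at most $t$, where $t\ge1$. Trees have $t=1$.

**Match Model.** A homomorphism is a map $[s]\to[n]$ that sends edges of $\mathbb Q$ to edges of $\mathbb G$, and $\hom(\mathbb Q,\mathbb G)$ is the number of such maps. An *embedding* is an injective homomorphism. The model $\mathcal M$ is the family of images of embeddings, and we assume that it is nonempty. Define

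$$H=\min\{\log|\mathcal M|+s\log s,\ \ \log\hom(\mathbb Q,\mathbb G)+s\}. \tag{2}$$

Then $s+\log|\mathcal M|\le H\le 2s\log n$. If $\mathbb Q$ is connected, then $\hom(\mathbb Q,\mathbb G)\le n\Delta^{s-1}$, so $H\le\log n+s\log(2\Delta)$ as well.

**Anomalous Subgraph Recovery.** Let $\mathcal X$ be the feasible set of Problem (1). We wish to approximate a target $\mathbf x^*\in\mathcal X$, which may be a minimizer or a true parameter.

The algorithm receives an integer $h$ with $H\le h\le\lceil2s\log n\rceil$. The upper endpoint is always a valid choice, and smaller valid choices give stronger guarantees. Section 4.3 shows how to dispense with $h$ in the Gaussian mean model.

## 3 Preliminary: A Relaxed Projection Oracle

We cut the query into small parts and assign a cost to each possible image of a part. The relaxed model consists of the sets that can be covered cheaply.

**Query decomposition.** An *$(\ell,w)$-division* of $\mathbb Q$ is a set $X\subseteq[s]$ together with a partition of $[s]\setminus X$ into nonempty parts $I_1,\dots,I_k$, with no edges between different parts. Writing $\partial_j$ for the set of neighbors of $I_j$ in $X$, we require

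$$|I_j|=O(\ell),\quad |\partial_j|=O(w),\quad \mathrm{tw}(\mathbb Q[I_j])=O(w),\quad k=O(s/\ell),\quad |X|=O(ws/\ell),$$

with absolute constants. An $(\ell,t)$-division exists for every integer $1\le\ell\le s$ (Lemma 1).

Given $a:\partial_j\to[n]$, an *extension* of $a$ is a map $\psi:I_j\to[n]$ such that $a\cup\psi$ preserves every edge with an end in $I_j$.

**Cells and costs.** A *cell* is a family of vertex sets, with a known bound $r\ge1$ on their sizes and a known bound $N$ on their number. A division gives three kinds of cells.

- The *separator cell* contains all sets of at most $w$ vertices. Here $r=w$ and $N=(n+1)^w$.
- For a labeling $\chi:[n]\to[2s]$, the *labeled cell* $(j,a,\chi)$ contains the images of those extensions $\psi$ of $a$ that satisfy $\chi(\psi(q))=q$ for all $q\in I_j$. Here $r=|I_j|$, and $N$ is the number of these extensions.
- The *unlabeled cell* $(j,a)$ contains the images of the injective extensions of $a$. Here $r=|I_j|$, and $N$ is the number of all extensions of $a$, injective or not.

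A *catalogue* is a list of $Z$ nonempty cells. A member $A$ of a cell is a *block*, with cost $c_A=r+\lceil\log(ZN)\rceil$. Occurrences of a set in different cells count as different blocks. By construction,

$$c_A\ge1,\qquad \sum_A2^{|A|-c_A}\le1. \tag{3}$$

The *labeled catalogue* consists of the separator cell and all nonempty labeled cells for $R=2n^6(4s)^{\max_j|I_j|}$ independent uniform labelings. The *unlabeled catalogue* consists of the separator cell and all nonempty unlabeled cells.

The preprocessing chooses a catalogue and a budget $B$ as follows.

- If $s\le t\log n$, use the single cell $\mathcal M$ with $r=s$ and $N=2^h$. Put $B=s+h$.
- Otherwise, take the labeled catalogue for $\ell=\lceil t\log n/\log s\rceil$ and the unlabeled catalogue for $\ell=\lceil t\log n\rceil$, both with $w=t$. Merge them and add one to every cost, which preserves (3). Put $B=C_0h$ for a sufficiently large absolute integer constant $C_0$.

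Finally, discard all blocks of cost greater than $B$.

**Projection.** For $\mathbf p\ge0$, define the fractional covering cost

$$\tau(\mathbf p)=\min\Big\{\sum_Ay_Ac_A\ :\ y_A\ge0,\ \sum_Ay_A\mathbf 1_A\ge\mathbf p\Big\},$$

with $\min\emptyset=\infty$. The relaxed model and its polytope are

$$\mathcal F=\{F\subseteq[n]:|F|\le s,\ \tau(\mathbf 1_F)\le4B\},$$

$$P=\Big\{\mathbf p\in[0,1]^n:\sum_vp_v\le s,\ \tau(\mathbf p)\le B\Big\}.$$

The family $\mathcal F$ is closed under taking subsets and is never listed explicitly. Our oracle maximizes a linear function over $P$ and rounds the answer.

## 4 Methodology

### 4.1 Graph Fractional Cover Pursuit Algorithm (Graph-FCP)

**Algorithm 1: Graph-FCP**

**Input:** $\mathbb G$, $\mathbb Q$, $h$, the gradient of $\varphi$, step size $\xi$, number of iterations $I$

1. Build the catalogue of Section 3 and set $\mathbf x^0=\mathbf 0$.
2. **for** $i=0,\dots,I-1$ **do**
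3. $\quad\mathbf b=\mathbf x^i-\xi\nabla\varphi(\mathbf x^i)$ ▷ *Descend*
4. $\quad\mathbf p\in\arg\max_{\mathbf p\in P}\sum_vp_vb_v^2$ ▷ *Project*
5. $\quad T=\{v:p_v\ge1/4\}$ ▷ *Round*
6. $\quad T'=$ the $\min(s,|T|)$ vertices of $T$ with largest $|b_v|$ ▷ *Prune*
7. $\quad\mathbf x^{i+1}=\mathbf b_{T'}$
8. **return** $\mathbf x^I$

**Discussion:** The main new step is Lemma 2, which shows that every copy has a cover of cost $O(H)$. Counting the images of each part separately can greatly overestimate $|\mathcal M|$, because different parts compete for the same vertices. One labeling that is correct on the whole copy would remove this competition, but a random labeling is exponentially unlikely to be correct. We show that each part may instead use its own labeling from a polynomial-size list, and that the product of the resulting counts is still at most $2^k|\mathcal M|$.

The other tools are adapted from earlier work. Random labelings come from color coding [Alon *et al.*, 1995], and block costs from [Huang *et al.*, 2011]. Fractional covers appear in [Obozinski and Bach, 2012; Baldassarre *et al.*, 2016]. The rounding analysis uses threshold rounding [Bienstock *et al.*, 1993] and greedy budgeted coverage [Khuller *et al.*, 1999]. We count $\mathcal F$ by the random weights of Barvinok and Samorodnitsky [2007].

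### 4.2 Theoretical Analysis

**Definition 1** (Weak Restricted Strong Convexity (WRSC)). Let $\mathcal S$ be a family of vertex sets, $\xi>0$ and $0\le\delta<1$. The function $\varphi$ is $(\xi,\delta,\mathcal S)$-WRSC if

$$\|\mathbf x-\mathbf y-\xi\nabla_S\varphi(\mathbf x)+\xi\nabla_S\varphi(\mathbf y)\|\le\delta\|\mathbf x-\mathbf y\| \tag{4}$$

for all $S\in\mathcal S$ and all $\mathbf x,\mathbf y$ supported in $S$.

Wu *et al.* [2017] assume (4) for all sets of size at most $2s$. We need it only for the subfamily $\mathcal F^2=\{F\cup F':F,F'\in\mathcal F\}$.

**Theorem 1** (**Graph-FCP Convergence**). *With probability at least $1-2^{-n}$ over the preprocessing, which does not depend on $\varphi$, both of the following hold.*

*(i) $\mathcal M\subseteq\mathcal F$ and $\log|\mathcal F|\le Ch$, where $C$ is an absolute constant.*

*(ii) For every $(\xi,\delta,\mathcal F^2)$-WRSC function $\varphi$ and every $\mathbf x^*\in\mathcal X$, the iterates have supports in $\mathcal F$ and satisfy*

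$$\|\mathbf x^{i+1}-\mathbf x^*\|\le\alpha\|\mathbf x^i-\mathbf x^*\|+\beta\nu, \tag{5}$$

*where $\alpha=2\sqrt5\,\delta$, $\beta=\sqrt{10}\,\xi$ and $\nu=\max_{F\in\mathcal F}\|\nabla_F\varphi(\mathbf x^*)\|$. (Proof: see Appendix A)*

Thus Graph-FCP contracts whenever $\delta<1/\sqrt{20}\approx0.223$. The derivation in [Wu *et al.*, 2017] uses a step size $\eta\le\xi$. At the best choice, $\eta=\xi$, the stated factor is

$$\frac{2\sqrt2}{1-\delta}\Big(2\sqrt{\delta-\delta^2}+\delta\Big).$$

This exceeds our $\alpha$ for every $\delta>0$. It is below one only if $\delta<0.03$, and in that range the stated error constant exceeds $7\xi$.

Our threshold for $\delta$ is not itself a record: unstructured least squares tolerates every restricted isometry constant $\delta_{2s}<1/\sqrt2$ [Cai and Zhang, 2014]. The advance over the literature is the entropy bound (i), achieved within the following running time.

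**Theorem 2** (**Graph-FCP Time Cost**). *The preprocessing takes time $n^{O(t)}$. Each iteration takes one gradient evaluation and time $n^{O(t)}$ times a polynomial in the encoding length of $\mathbf b$. In the setting of Theorem 1 with $0<\alpha<1$, any $I\ge\log(\|\mathbf x^*\|/\epsilon)/\log(1/\alpha)$ iterations give*

$$\|\mathbf x^I-\mathbf x^*\|\le\epsilon+\frac{\beta\nu}{1-\alpha}. \tag{6}$$

*If $\mathbb Q$ is planar, of any treewidth, and $h\ge\log|\mathcal M|+s\log s$, then another choice of catalogue gives both theorems with $n^{O(\log n/\log s)}$ in place of $n^{O(t)}$. (Proof: see Appendix B)*

For other queries, one may run the algorithm on any spanning subgraph $\mathbb Q'$ of small treewidth, such as a spanning tree. Every copy of $\mathbb Q$ is covered, and $H$ is then computed for $\mathbb Q'$.

The output has at most $s$ nonzero entries, but its support need not lie in a copy. This cannot be avoided in randomized polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, since finding a copy includes finding a Hamiltonian path. There are two ways to obtain a member of $\mathcal M$.

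- Suppose that $supp(\mathbf x^*)\in\mathcal M$ and that every nonzero $|x_v^*|$ exceeds the bound in (6). Then $supp(\mathbf x^I)$ contains $supp(\mathbf x^*)$, and so equals it.
- In general, one final exact projection $\hat S\in\arg\max_{S\in\mathcal M}\|\mathbf x^I_S\|$ suffices. It at most doubles the error, since $\|\mathbf x^I_{\hat S}-\mathbf x^I\|\le\|\mathbf x^*-\mathbf x^I\|$.

### 4.3 Application to Gaussian Attribute Models

**Corollary 1.** *Let $\mathbf x^*\in\mathcal X$, and let $\boldsymbol\zeta$ be a standard Gaussian vector.*

*(i) Given $\mathbf y=\mathbf x^*+\sigma\boldsymbol\zeta$ and $\sigma$, but no bound on $H$, one can compute in time $n^{O(t)}$ an estimate with $\|\hat{\mathbf x}-\mathbf x^*\|^2=O(\sigma^2H)$.*

*(ii) Let $\mathbf y=\Phi\mathbf x^*+\sigma\boldsymbol\zeta$, where $\Phi$ is an independent $m\times n$ standard Gaussian matrix and $m\ge C'h$ for an absolute constant $C'$. With $\varphi(\mathbf x)=\|\Phi\mathbf x-\mathbf y\|^2/(2m)$ and $\xi=1$, Graph-FCP satisfies*

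$$\|\mathbf x^i-\mathbf x^*\|\le2^{-i}\|\mathbf x^*\|+O\big(\sigma\sqrt{h/m}\big).$$

*Each statement holds with probability at least $1-2^{-n}-O(\exp(-H))$. (Proof: see Appendix C)*

We make no claim for the unregularized expectation-based Poisson statistic considered in [Wu *et al.*, 2017]. Its gradient is constant along rays, so it violates (4).

## 5 Lower Bounds

Both lower bounds hold already for $\varphi(\mathbf x)=\frac12\|\mathbf x-\mathbf y\|^2$, which is WRSC with $\xi=1$ and $\delta=0$. The second uses the following assumption, which goes back to Goldreich [2000]. It is one of the assumptions of Jain *et al.* [2021], and Daniely and Vardi [2021] use such generators to prove hardness of learning.

**Assumption 1** (Local pseudorandom generators). There are constants $d\ge2$ and $0<\rho\le1$, and maps $g:\{0,1\}^N\to\{0,1\}^L$ with $L=\lceil N^{1+\rho}\rceil$ for all large $N$, with two properties. Each output bit depends on at most $d$ input bits. Polynomial-size circuits have negligible advantage in distinguishing the output on a uniform seed from a uniform string.

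**Theorem 3** (**Necessity of Both Terms**).

*(i) Let $\mathcal F'$ be a nonempty family of sets of size at most $2s$. Suppose that some map $\hat{\mathbf x}$ satisfies*

$$\|\hat{\mathbf x}(\mathbf y)-\mathbf x^*\|\le K\max_{F\in\mathcal F'}\|(\mathbf y-\mathbf x^*)_F\|$$

*for all $\mathbf y$ and all $\mathbf x^*\in\mathcal X$. Then $\log|\mathcal M|\le2K^2(\log|\mathcal F'|+2s)$.*

*(ii) Under Assumption 1, there are a constant $c>0$ and instances with $s\to\infty$ in which $\mathbb Q$ is a tree of depth three, $n\le s^2$ and $\log|\mathcal M|=o(s)$, with the following property. For a suitable random $\mathbf x^*\in\mathcal X$, every randomized polynomial-time estimator that is given $\mathbb G$, $\mathbb Q$ and $\mathbf y=\mathbf x^*+\boldsymbol\zeta$ satisfies*

$$\|\hat{\mathbf x}-\mathbf x^*\|^2\ge c\,s\log s$$

*with probability $1-o(1)$. (Proof: see Appendix D)*

On the instances of (ii), exact projection has squared error $O(s)$. Corollary 1 gives $O(s\log s)$, which is therefore optimal in polynomial time.

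In particular, under Assumption 1, no polynomial-time algorithm satisfies Theorem 1 with entropy $O(\log|\mathcal M|)+o(s\log s)$. By the Gaussian bound (11) below, it would have squared error $o(s\log s)$ on these instances.

## 6 Conclusions

For queries of bounded treewidth, the NP-hard projection can be avoided at an additive entropy cost of $O(s\log s)$, up to a constant factor. Under Assumption 1, this cost is optimal in the worst case. The results are theoretical: the running time is a polynomial of large degree, and we report no experiments. Near-linear time, and polynomial time for all planar queries, remain open.

## A Proof of Theorem 1

### A.1 Dividing the query

The following construction is standard; see, for example, [Fomin *et al.*, 2012].

**Lemma 1.** *For every integer $1\le\ell\le s$, an $(\ell,t)$-division can be computed in time $s^{O(t)}$.*

*Proof.* Compute a tree decomposition of width at most $t$ in time $s^{O(t)}$ [Arnborg *et al.*, 1987]. Root it, and duplicate bags so that each node has at most two children. Charge each query vertex to the highest node whose bag contains it.

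Process the nodes from the leaves upward. Whenever a subtree holds more than $\ell$ remaining charges, mark its root and delete those charges. This marks at most $s/\ell$ nodes. Every component of unmarked nodes originally holds at most $\ell$ charges, since its top node was not marked.

Now also mark all least common ancestors of marked nodes. There are at most $2s/\ell$ marks in total, and hence at most $4s/\ell+1$ unmarked components. Each component is adjacent to at most one marked node above it and at most one below it.

Let $X$ be the union of the marked bags. All bags containing a given vertex outside $X$ lie in one unmarked component. Group these vertices by component to form the parts. Each part has at most $\ell$ vertices, and no edge joins different parts. Its neighbors in $X$ lie in the at most two adjacent marked bags. Finally, $|X|\le2(t+1)s/\ell$. □

### A.2 Every copy has a cheap cover

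**Lemma 2.** *Fix an $(\ell,w)$-division with $\ell\le s$.*

*(a) With probability at least $1-2^{-n}$, every $S\in\mathcal M$ is a union of blocks of the labeled catalogue with total cost at most*

$$\log|\mathcal M|+O\big(s\log s+(sw/\ell)\log n\big).$$

*(b) Every $S\in\mathcal M$ is a union of blocks of the unlabeled catalogue with total cost at most*

$$\log\hom(\mathbb Q,\mathbb G)+O\big(s+(sw/\ell)\log n\big).$$

*Proof.* Fix an embedding $f$ with image $S$, and let $a_j$ be its restriction to $\partial_j$. Choose any extension of $a_j$ for each $j$, and use $f$ on $X$. Since no edge joins different parts, these maps *glue* to a homomorphism. Different choices give different homomorphisms.

(a) For a uniform labeling $\chi$, let $N_j(\chi)$ be the count of the cell $(j,a_j,\chi)$. Let $E$ be the event that $\chi(f(q))=q$ for every $q\in[s]$.

On $E$, each $N_j$ is at least one. Gluing extensions counted by the $N_j$ gives a homomorphism $f'$ with $\chi(f'(q))=q$ for every $q$. Such a map is injective. It is also determined by its image, since $f'(q)$ is the only vertex of the image with label $q$. Hence

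$$\prod_jN_j(\chi)\le|\mathcal M|\qquad\text{on }E. \tag{7}$$

We now replace $E$ by a much likelier event for each part:

$$E_j=\{\chi(f(q))=q\ \text{ for }q\in I_j,\quad \chi(f(q))\notin I_j\ \text{ for }q\notin I_j\}.$$

Put $r=|I_j|$. Since $1-x\ge4^{-x}$ on $[0,1/2]$,

$$\Pr(E_j)=(2s)^{-r}\Big(1-\frac r{2s}\Big)^{s-r}\ge(4s)^{-r}.$$

The count $N_j$ depends only on the sets $\chi^{-1}(q)$ for $q\in I_j$. These sets have the same joint law given $E_j$ as given $E$. Indeed, under either condition they meet $S$ in the singletons $\{f(q)\}$, and the labels outside $S$ remain independent and uniform. By (7), the numbers $\mu_j=\mathbb E[\log N_j\mid E_j]$ therefore satisfy

$$\sum_j\mu_j=\mathbb E\Big[\sum_j\log N_j\ \Big|\ E\Big]\le\log|\mathcal M|. \tag{8}$$

Call $\chi$ *good for $(f,j)$* if $E_j$ holds and $\log N_j(\chi)\le\mu_j+1$. On $E_j$ we have $0\le\log N_j\le n^2$. Markov's inequality gives

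$$\Pr(\chi\text{ is good for }(f,j))\ge\frac{\Pr(E_j)}{\mu_j+1}\ge\frac{(4s)^{-r}}{2n^2}.$$

So none of the $R$ labelings is good with probability at most $\exp(-n^4)$. There are at most $n^{n+1}\le\exp(n^2)$ pairs $(f,j)$. With probability at least $1-2^{-n}$, every pair has a good labeling in the list.

On this event, cover $f(I_j)$ by itself, as a block of the cell given by a good labeling. By (8), the terms $\log N_j$ in the costs sum to at most $\log|\mathcal M|+k$. The size terms $|I_j|$ sum to at most $s$. Cover $f(X)$ by $O(s/\ell)$ separator blocks.

There are $O(s/\ell)$ blocks in all. The remaining cost of each is $O(\log Z+w\log n)$, and $\log Z=O(\ell\log s+w\log n)$. This proves (a).

(b) Cover $f(I_j)$ in the unlabeled cell $(j,a_j)$, and cover $f(X)$ as before. By gluing, the product of the counts of these unlabeled cells is at most $\hom(\mathbb Q,\mathbb G)$. Now $\log Z=O(w\log n)$, and the same summation applies. □

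For the two choices of $\ell$ in Section 3, the term $(sw/\ell)\log n$ is at most $s\log s$ and at most $s$, respectively. Merging the catalogues at most doubles each cost. Hence, for large enough $C_0$, every copy has a cover of cost at most $B$. No block of that cover is discarded. In the single-cell case, each copy is itself a block of cost $B$.

Thus, with probability at least $1-2^{-n}$,

$$\mathbf 1_S\in P\quad\text{and}\quad S\in\mathcal F\qquad\text{for every }S\in\mathcal M. \tag{9}$$

We assume (9) for the rest of this appendix.

### A.3 The relaxed model is small

Let $\gamma_1,\dots,\gamma_n$ be independent logistic variables, so that $\Pr(\gamma_v>x)=1/(1+\exp x)$. Theorem 3.1(1) of Barvinok and Samorodnitsky [2007] states that every nonempty family $\mathcal S$ of subsets of $[n]$ satisfies

$$\ln|\mathcal S|\le\mathbb E\max_{S\in\mathcal S}\sum_{v\in S}\gamma_v. \tag{10}$$

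Put $u_v=\max(\gamma_v,0)$. Then $\Pr(u_v>x)\le\exp(-x)$ for $x\ge0$, so $\mathbb E\exp(u_v/2)\le2$. Let $Y=\max_A\mathbf u(A)/c_A$. For $x\ge2$, Markov's inequality and (3) give

$$\Pr(Y>x)\le\sum_A2^{|A|}\exp(-xc_A/2)\le\exp(1-x/2).$$

Hence $\mathbb EY\le4$.

If $F\in\mathcal F$ and $(y_A)$ is an optimal fractional cover of $F$, then $\mathbf u(F)\le\sum_Ay_A\mathbf u(A)\le4BY$. Now (10) yields $\ln|\mathcal F|\le16B=O(h)$. This proves Theorem 1(i).

### A.4 Accuracy of the projection

**Lemma 3.** *Let $\mathbf b=\mathbf x^*+\mathbf e$ with $\mathbf x^*\in\mathcal X$, and put $\varepsilon=\max_{F\in\mathcal F}\|\mathbf e_F\|$. Lines 4–6 of Algorithm 1 produce $T'\in\mathcal F$ with $\|\mathbf b_{T'}-\mathbf x^*\|\le\sqrt{10}\,\varepsilon$.*

*Proof.* Since $\mathbf 1_{T'}\le4\mathbf p$ and $|T'|\le s$, we have $T'\in\mathcal F$.

*Step 1: we show that $\sum_vp_ve_v^2\le\frac94\varepsilon^2$.* Set $z_v=e_v^2$ if $e_v^2>\varepsilon^2/s$, and $z_v=0$ otherwise. Let $W=\sum_vp_vz_v$. Since $\sum_vp_v\le s$, it suffices to prove $W\le\frac54\varepsilon^2$.

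Take a fractional cover $(y_A)$ of $\mathbf p$ with cost at most $B$. For any set $U$, the bounds $p_v\le1$ give

$$\sum_Ay_A\,\mathbf z(A\setminus U)\ge\sum_{v\notin U}p_vz_v\ge W-\mathbf z(U).$$

If the deficit $W-\mathbf z(U)$ is positive, then adding a suitable block $A$ to $U$ therefore reduces it by at least a fraction $c_A/B$.

Starting from $U=\emptyset$, add such blocks until the deficit is nonpositive or their total cost reaches $2B$. The total cost is then at most $3B$, and

$$\mathbf z(U)\ge(1-\exp(-2))W\ge\tfrac45W.$$

Let $U'=\{v\in U:z_v>0\}$. Every subset of $U'$ with at most $s$ elements belongs to $\mathcal F$. A subset with exactly $s$ elements would have $\|\mathbf e_F\|^2>\varepsilon^2$, so $|U'|<s$. Thus $U'\in\mathcal F$ and $\mathbf z(U)\le\varepsilon^2$, which gives $W\le\frac54\varepsilon^2$.

*Step 2: rounding.* Choose $S^*\in\mathcal M$ containing $supp(\mathbf x^*)$. By (9), $\mathbf 1_{S^*}$ is feasible in Line 4. Since $\mathbf b=\mathbf e$ outside $S^*$, optimality of $\mathbf p$ gives

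$$\sum_{v\in S^*}(1-p_v)b_v^2\le\sum_{v\notin S^*}p_ve_v^2\le\tfrac94\varepsilon^2.$$

Outside $T$ we have $1-p_v>3/4$. Hence $\|\mathbf b_{S^*\setminus T}\|^2\le3\varepsilon^2$.

*Step 3: pruning.* As $|S^*\cap T|\le|T'|$, the choice of $T'$ gives $\|\mathbf b_{S^*\cap T}\|^2\le\|\mathbf b_{T'}\|^2$. Cancelling the common coordinates,

$$\|\mathbf b_{(S^*\cap T)\setminus T'}\|^2\le\|\mathbf e_{T'\setminus S^*}\|^2\le\varepsilon^2.$$

Together with Step 2, this yields $\|\mathbf b_{S^*\setminus T'}\|\le2\varepsilon$. Since $S^*\in\mathcal F$, we get $\|\mathbf x^*_{S^*\setminus T'}\|\le3\varepsilon$. Finally,

$$\|\mathbf b_{T'}-\mathbf x^*\|^2=\|\mathbf e_{T'}\|^2+\|\mathbf x^*_{S^*\setminus T'}\|^2\le10\varepsilon^2.\qquad\square$$

### A.5 Contraction

Let $\Gamma(\mathbf x)=\mathbf x-\xi\nabla\varphi(\mathbf x)$ and $J=supp(\mathbf x^i)$. By Lemma 3 and the initialization, $J\in\mathcal F$. To use only unions of two supports, we pass through the intermediate point $\mathbf x'=\mathbf x^*_J$:

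$$\mathbf b-\mathbf x^*=[\Gamma(\mathbf x^i)-\Gamma(\mathbf x')]+[\Gamma(\mathbf x')-\Gamma(\mathbf x^*)]-\xi\nabla\varphi(\mathbf x^*).$$

Fix $F\in\mathcal F$. Apply (4) to the first bracket on $F\cup J$, and to the second on $F\cup S^*$. The vectors $\mathbf x^i-\mathbf x'$ and $\mathbf x'-\mathbf x^*$ have disjoint supports, so

$$\|(\mathbf b-\mathbf x^*)_F\|\le\delta\|\mathbf x^i-\mathbf x'\|+\delta\|\mathbf x'-\mathbf x^*\|+\xi\nu\le\sqrt2\,\delta\|\mathbf x^i-\mathbf x^*\|+\xi\nu.$$

Lemma 3 now gives (5). □

## B Proof of Theorem 2

*Cells.* For a fixed boundary map $a$, the edges to $\partial_j$ restrict each $q\in I_j$ to a list of allowed images. A labeling only shortens these lists. Dynamic programming over a tree decomposition of $\mathbb Q[I_j]$, with one state for each assignment of a bag, counts the extensions in time $n^{O(w)}$. Labeled extensions are automatically injective, so the same program finds a block of maximum weight in a labeled cell.

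For an unlabeled cell, use color coding [Alon *et al.*, 1995]. One can construct $2^{O(r)}\log n$ colorings $[n]\to[r]$ such that every $r$-set receives distinct colors under at least one of them. For each coloring, add the set of colors already used to the state of the dynamic program. This finds an injective extension of maximum weight, or reports that none exists, in time $2^{O(r)}n^{O(w)}$. The same method handles the single cell $\mathcal M$ in time $2^{O(s)}n^{O(t)}$. The separator cell is handled by sorting.

Consequently, building the labeled catalogue or optimizing over all its cells takes time $(s^\ell n^w)^{O(1)}$. For the unlabeled catalogue the time is $(2^\ell n^w)^{O(1)}$. With the parameters of Section 3, all these bounds are $n^{O(t)}$.

*The linear program.* The set $P_0=\{\mathbf p\ge0:\tau(\mathbf p)\le B\}$ is the convex hull of $\mathbf 0$ and the points $(B/c_A)\mathbf 1_{A'}$, where $A$ is a block and $A'\subseteq A$. To maximize a linear function over $P_0$, replace its negative coefficients by zero and optimize in each cell. Then delete the vertices with negative coefficients from the best scaled block.

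For rational polytopes whose vertices have polynomial encoding length, exact linear optimization and exact separation are polynomial-time equivalent [Grötschel *et al.*, 1988, Theorem 6.4.9]. We therefore obtain a separation oracle for $P_0$. Adding the explicit inequalities $p_v\le1$ and $\sum_vp_v\le s$ gives one for $P$. The same equivalence then solves Line 4.

*Iterations.* Iterating (5) gives (6).

*Planar queries.* Put $w=\lceil\log n/\log s\rceil$ and $\ell=w^2$. A planar graph on $r$ vertices has a tree decomposition of width $O(\sqrt r)$, computable in polynomial time. If $s\le\ell$, use the single cell $\mathcal M$, which takes time $2^{O(s)}n^{O(\sqrt s)}=n^{O(w)}$.

Otherwise, apply the division theorem of Frederickson [1987] to a triangulation of $\mathbb Q$. In polynomial time, it covers the vertices and edges by $O(s/\ell)$ regions. Each region has $O(\ell)$ vertices, of which $O(\sqrt\ell)$ are shared with other regions. Taking $X$ to be the set of shared vertices gives an $(\ell,w)$-division.

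Use its labeled catalogue, with $B=C_0h$. Since $(sw/\ell)\log n\le s\log s$, Lemma 2(a) gives (9), and the rest of Appendix A is unchanged. The time is $(s^{w^2}n^w)^{O(1)}=n^{O(w)}$. □

## C Proof of Corollary 1

For any family $\mathcal F$ of sets of size at most $s$, chosen independently of $\boldsymbol\zeta$, Gaussian concentration and a union bound give

$$\Pr\Big(\max_{F\in\mathcal F}\|\boldsymbol\zeta_F\|>\sqrt s+\sqrt{2(\ln|\mathcal F|+x)}\Big)\le\exp(-x). \tag{11}$$

(i) With $h=\lceil H\rceil$, apply Lemma 3 to $\mathbf b=\mathbf y$ and use (11). This gives the stated error. If $s\le t\log n$, the polytope $P$ does not depend on $h$, and we are done.

Otherwise, draw an independent standard Gaussian vector $\boldsymbol\zeta'$ and put $\mathbf y^\pm=\mathbf y\pm\sigma\boldsymbol\zeta'$. These are independent observations of $\mathbf x^*$ with variance $2\sigma^2$. From $\mathbf y^+$, compute a candidate for each integer $h\in[s,\lceil2s\log n\rceil]$. There are $O(s^2)$ candidates. Let $\hat{\mathbf x}$ be the one closest to $\mathbf y^-$, and let $\tilde{\mathbf x}$ be the one for $h=\lceil H\rceil$. Then

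$$\|\hat{\mathbf x}-\mathbf x^*\|^2-\|\tilde{\mathbf x}-\mathbf x^*\|^2\le2\langle\mathbf y^--\mathbf x^*,\ \hat{\mathbf x}-\tilde{\mathbf x}\rangle.$$

By a union bound over the candidates, the right side is $O(\sigma\sqrt H)\|\hat{\mathbf x}-\tilde{\mathbf x}\|$, except with probability $\exp(-H)$. The triangle inequality then gives $\|\hat{\mathbf x}-\mathbf x^*\|\le\|\tilde{\mathbf x}-\mathbf x^*\|+O(\sigma\sqrt H)$.

(ii) For $|S|\le2s$, the singular values of $\Phi_S/\sqrt m$ lie within $(\sqrt{2s}+x)/\sqrt m$ of one, except with probability $2\exp(-x^2/2)$ [Davidson and Szarek, 2001]. For large enough $C'$, a union bound over $\mathcal F^2$ gives WRSC with $\delta=1/10$, so that $\alpha<1/2$.

Given $\boldsymbol\zeta$, the vector $\nabla\varphi(\mathbf x^*)=-\sigma\Phi^T\boldsymbol\zeta/m$ has independent centered Gaussian entries with standard deviation $\sigma\|\boldsymbol\zeta\|/m$. Also, $\|\boldsymbol\zeta\|\le2\sqrt m$ except with probability $\exp(-m/2)$. Hence (11) gives $\nu=O(\sigma\sqrt{h/m})$, and (5) finishes the proof. □

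## D Proof of Theorem 3

### D.1 Part (i)

Let $\mathbf y\in\mathcal X$. Taking $\mathbf x^*=\mathbf y$ shows that $\hat{\mathbf x}(\mathbf y)=\mathbf y$. Taking $\mathbf x^*=\mathbf 0$ then gives $\|\mathbf y\|^2\le K^2\max_{F\in\mathcal F'}\|\mathbf y_F\|^2$.

Let $\mathbf u$ be as in Section A.3. For $S\in\mathcal M$, apply this inequality to the vector with entries $\sqrt{u_v}$ on $S$ and zero elsewhere. We obtain $\mathbf u(S)\le K^2\max_{F\in\mathcal F'}\mathbf u(F)$. By (10) and Jensen's inequality,

$$\ln|\mathcal M|\le K^2\,\mathbb E\max_{F\in\mathcal F'}\mathbf u(F)\le2K^2\ln\sum_{F\in\mathcal F'}\mathbb E\exp(\mathbf u(F)/2)\le2K^2\ln\big(2^{2s}|\mathcal F'|\big).\qquad\square$$

### D.2 Part (ii)

We build a network whose copies of the query correspond to seeds of the generator. Each output symbol carries $\Omega(\log s)$ bits but uses only $O(1)$ query vertices. Constants below may depend on $d$ and $\rho$, and $N$ is large.

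**A larger alphabet.** Put $q=\lfloor\frac{\rho}{2d}\log N\rfloor$ and $D=2^q$, so that $D^2\le D^d\le N^{\rho/2}$. Identify $\Sigma=\{0,\dots,D-1\}$ with $\{0,1\}^q$. Applying the generator separately in each of the $q$ bit positions gives a map $g:\Sigma^N\to\Sigma^L$. Its output on a uniform seed is pseudorandom, by replacing the $q$ independent outputs with uniform strings one at a time.

The symbol $g_i$ depends only on a set $K_i\subseteq[N]$ of seed positions, which we pad to size exactly $d$. For $j\in[N]$, let $m_j$ be the number of $i$ with $j\in K_i$. Number these outputs by $r(j,i)\in[m_j]$. Note that $\sum_jm_j=dL$.

**A set system.** The ground set $U$ contains a token for each seed position and a token for each output position. It also contains the points

$$(j,k,z),\qquad j\in[N],\quad k\in\{1,2\},\quad z\in[m_j+D^2].$$

We use two kinds of indexed subsets of $U$.

- For $j\in[N]$ and $\theta\in\Sigma$, the *writer* $(j,\theta)$ contains the token of seed position $j$ and all points $(j,k,z)$ with $z\notin\theta^k+[m_j]$. Its size is $1+2D^2$.
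- For $i\in[L]$ and $\omega\in\Sigma^{K_i}$, the *reader* $(i,\omega)$ contains the token of output $i$ and the points $(j,k,r(j,i)+\omega_j^k)$ for $j\in K_i$ and $k\in\{1,2\}$. Its size is $1+2d$.

Observe that

$$|U|=N(1+2D^2)+L(1+2d). \tag{12}$$

A partition of $U$ into these sets must use exactly one writer $(j,\theta_j)$ for each $j$ and exactly one reader $(i,\omega_i)$ for each $i$. For fixed $j$ and $k$, the numbers $r(j,i)+\omega_{i,j}^k$ must enumerate $\theta_j^k+[m_j]$. Summing them gives

$$\sum_{i:\,j\in K_i}\omega_{i,j}=m_j\theta_j,\qquad\sum_{i:\,j\in K_i}\omega_{i,j}^2=m_j\theta_j^2.$$

Hence $\sum_i(\omega_{i,j}-\theta_j)^2=0$, and every reader agrees with the writers. (Forcing equality by strict convexity in this way goes back to Behrend [1946].)

Conversely, every $\boldsymbol\theta\in\Sigma^N$ gives a partition. So the partitions correspond exactly to the seeds.

**The network and the query.** The network has four layers: a root, the *gates*, one vertex for each writer or reader, and the elements of $U$. The gates are $o_j$ for $j\in[N]$, and $o_{i,a}$ for $i\in[L]$ and $a\in\Sigma$. The edges are as follows.

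- The root is adjacent to all gates.
- The writer $(j,\theta)$ is adjacent to $o_j$, and the reader $(i,\omega)$ is adjacent to $o_{i,g_i(\omega)}$.
- Each writer or reader is adjacent to its elements.

The query is a tree whose root has $N+L$ children, each with one child of its own. Of these grandchildren, $N$ have $1+2D^2$ leaves each, and $L$ have $1+2d$ leaves each. By (12), there are exactly $|U|$ leaves. Thus $s=\Theta(L)$ and $n=O(LD^d)\le s^2$.

Every vertex of the network other than the root has degree $O(D^d)<N+L$. This is immediate for gates, sets and tokens. A point $(j,k,z)$ lies in at most $D$ writers. It lies in at most $D^d$ readers, because the value $\omega_j$ determines $r(j,i)$ and hence $i$.

An embedding must therefore map the root to the root and the children to gates. By injectivity, it maps the grandchildren to writers or readers. Each of these has only one adjacent gate, which is already used by its parent. So the leaves map into $U$, and by counting they cover $U$.

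All $N+L$ tokens are covered by the $N+L$ chosen sets, and each set contains exactly one token. Hence exactly one set is chosen for each token. By (12), the sizes of the chosen sets sum to $|U|$, so they partition $U$.

Conversely, each partition gives an embedding, and the partition and the image of the embedding determine each other. Therefore $|\mathcal M|=D^N$ and $\log|\mathcal M|=Nq=o(s)$. The copy with seed $\boldsymbol\theta$ contains the gates $o_{i,g_i(\boldsymbol\theta)}$ for all $i$.

**The signal.** Let $\lambda=\lfloor\sqrt{(\ln D)/2}\rfloor$. For $\mathbf a\in\Sigma^L$, let $\mathbf x(\mathbf a)$ equal $\lambda$ at the gates $o_{i,a_i}$ and zero elsewhere. Take $\mathbf x^*=\mathbf x(g(\boldsymbol\theta))$ for a uniform seed $\boldsymbol\theta$. Then $\mathbf x^*\in\mathcal X$.

A polynomial-time estimator gives the following test on an input $\mathbf a$.

1. Form $\mathbf y=\mathbf x(\mathbf a)+\boldsymbol\zeta$ and compute $\hat{\mathbf x}$.
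2. For each $i$, let $\hat a_i$ be a symbol $a$ that maximizes the entry of $\hat{\mathbf x}$ at $o_{i,a}$.
3. Accept if $\hat a_i=a_i$ for at least $L/2$ indices.

The estimator reads only polynomially many bits of $\mathbf y$, and these can be sampled with negligible error in total variation. So the test has polynomial-size randomized circuits.

If $\hat a_i\ne a_i$, the two gates $o_{i,a_i}$ and $o_{i,\hat a_i}$ contribute at least $\lambda^2/2$ to the squared error. Thus the test accepts whenever

$$\|\hat{\mathbf x}-\mathbf x(\mathbf a)\|^2<\lambda^2L/4. \tag{13}$$

Suppose first that $\mathbf a$ is uniform. Fix $i$ and condition on all the other symbols. Let $\mathbb E_0$ denote expectation when the gates of output $i$ carry no signal. Relative to this law, the hypothesis $a_i=a$ has likelihood ratio

$$\Lambda_a=\exp(\lambda y_{o_{i,a}}-\lambda^2/2),\qquad\mathbb E_0\Lambda_a^2=\exp(\lambda^2)\le\sqrt D.$$

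Consequently,

$$\Pr(\hat a_i=a_i)=\frac1D\,\mathbb E_0\Lambda_{\hat a_i}\le\frac1D\Big(\sum_a\mathbb E_0\Lambda_a^2\Big)^{1/2}\le D^{-1/4}.$$

By Markov's inequality, the test accepts a uniform input with probability at most $2D^{-1/4}=o(1)$.

By pseudorandomness, it also accepts $g(\boldsymbol\theta)$ with probability $o(1)$. So for the signal $\mathbf x^*$, inequality (13) fails with probability $1-o(1)$. Since $\lambda^2L=\Theta(s\log s)$, the theorem follows. □

## References

[Alon *et al.*, 1995] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 42(4), 1995.

[Arnborg *et al.*, 1987] S. Arnborg, D. Corneil, and A. Proskurowski. Complexity of finding embeddings in a $k$-tree. *SIAM J. Algebraic Discrete Methods*, 8(2), 1987.

[Bahmani *et al.*, 2016] S. Bahmani, P. Boufounos, and B. Raj. Learning model-based sparsity via projected gradient descent. *IEEE Trans. Inf. Theory*, 62(4), 2016.

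[Baldassarre *et al.*, 2016] L. Baldassarre, N. Bhan, V. Cevher, A. Kyrillidis, and S. Satpathi. Group-sparse model selection: Hardness and relaxations. *IEEE Trans. Inf. Theory*, 2016. arXiv:1303.3207.

[Baraniuk *et al.*, 2010] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde. Model-based compressive sensing. *IEEE Trans. Inf. Theory*, 56(4), 2010.

[Barvinok and Samorodnitsky, 2007] A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.*, 158, 2007. Theorem numbering as in arXiv:math/0302177.

[Behrend, 1946] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32, 1946.

[Bienstock *et al.*, 1993] D. Bienstock, M. Goemans, D. Simchi-Levi, and D. Williamson. A note on the prize collecting traveling salesman problem. *Math. Programming*, 59, 1993.

[Blumensath, 2011] T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inf. Theory*, 57(7), 2011.

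[Cai and Zhang, 2014] T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory*, 60(1), 2014.

[Chen and Zhou, 2016] F. Chen and B. Zhou. A generalized matching pursuit approach for graph-structured sparsity. In *IJCAI*, 2016.

[Daniely and Vardi, 2021] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

[Davidson and Szarek, 2001] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[Fomin *et al.*, 2012] F. Fomin, D. Lokshtanov, N. Misra, and S. Saurabh. Planar F-deletion: Approximation, kernelization and optimal FPT algorithms. In *FOCS*, 2012.

[Frederickson, 1987] G. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.*, 16(6), 1987.

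[Goldreich, 2000] O. Goldreich. Candidate one-way functions based on expander graphs. *ECCC*, TR00-090, 2000.

[Grötschel *et al.*, 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Hegde *et al.*, 2015a] C. Hegde, P. Indyk, and L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory*, 61(9), 2015.

[Hegde *et al.*, 2015b] C. Hegde, P. Indyk, and L. Schmidt. A nearly-linear time framework for graph-structured sparsity. In *ICML*, 2015.

[Huang *et al.*, 2011] J. Huang, T. Zhang, and D. Metaxas. Learning with structured sparsity. *JMLR*, 12:3371–3412, 2011.

[Jain *et al.*, 2014] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*, 2014.

[Jain *et al.*, 2021] A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. In *STOC*, 2021. arXiv:2008.09317.

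[Khuller *et al.*, 1999] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Inf. Process. Lett.*, 70(1), 1999.

[Obozinski and Bach, 2012] G. Obozinski and F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.

[Wu *et al.*, 2017] N. Wu, F. Chen, J. Li, J. Huai, and B. Li. Query-driven discovery of anomalous subgraphs in attributed graphs. In *IJCAI*, pages 3105–3111, 2017.

[Wu *et al.*, 2019] N. Wu, W. Wang, F. Chen, J. Li, B. Li, and J. Huai. Uncovering specific-shape graph anomalies in attributed graphs. In *AAAI*, 2019.

[Yuan *et al.*, 2014] X. Yuan, P. Li, and T. Zhang. Gradient hard thresholding pursuit for sparsity-constrained optimization. In *ICML*, 2014.

[Zhang *et al.*, 2021] X. Zhang, N. Wu, Z. Zhen, and W. Wang. AnomalyMaxQ: Anomaly-structured maximization to query in attributed network. arXiv:2108.07405, 2021.
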